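\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\m}{\mathfrak m}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{center}{\Large\bf
A sharp all-time lower bound on the survival probability\\[2pt]
in the fractal phase of the Rosenzweig-Porter ensemble}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bf
In the non-ergodic extended phase of the Rosenzweig-Porter model, the survival probability $R(t)$ is predicted to decay exponentially, pass below its saturation value $R(\infty)\sim N^{-D}$, and then recover. We determine how far the decay can go. We consider real symmetric Gaussian hopping and a basis state filtered to a fixed fraction of the bulk of the spectrum. We prove that the ensemble average obeys $R(t)\ge(2/3-o(1))R(\infty)$ as $N\to\infty$, uniformly over all times. The bound holds for every bounded spectral filter of this kind, even one tuned to the eigenvalues of each sample. For the hard cutoff the constant $2/3$ is attained in the limit. The proof rests on a correlation inequality for the eigenvector flow.
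}

\tableofcontents

\section{Introduction}

The generalized Rosenzweig-Porter (GRP) ensemble \cite{RP,KKCA} is the basic example of a system with a non-ergodic extended (NEE) phase. Its eigenstates occupy $N^D$ of the $N$ sites, with $0<D<1$. The local spectrum at a site forms a mini-band of width $\Gamma\sim N^{D-1}$.

De Tomasi, Amini, Bera, Khaymovich and Kravtsov \cite{source} studied the survival probability $R(t)$ of a basis state projected onto a fraction $f$ of the spectrum. From a Lorentzian ansatz and from numerics, they found a decay $e^{-2\Gamma t}$ and a crossover near the time $t_E=(2\Gamma)^{-1}\ln N^D$. They also found an ``overshoot'': $R(t)$ approaches $R(\infty)$ from below. Finally, they observed that the decay depends on the preparation, since a soft spectral filter removes the $t^{-2}$ tail of the hard cutoff. We ask how small $R(t)$ can be made by the best choice of filter and time.

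The Lorentzian profile alone does not settle this. For equidistant levels $n\delta$ with Lorentzian weights, Poisson summation gives the amplitude $\sum_k e^{-\Gamma|t-2\pi k/\delta|}$. Its square has time average of order $\delta/\Gamma\sim N^{-D}$, but it is exponentially small in $N^D$ at $t=\pi/\delta$.

For the Gaussian orthogonal ensemble (GOE), the overshoot is the well-known correlation hole. There rotation invariance gives the ratio $2/3$ between the minimum and the saturation value \cite{AL,TGS}. Micklitz, Morningstar, Altland and Huse \cite{MMAH} derived the corresponding behavior, at a physical level of rigor, for one level coupled to a rotation invariant bath. So $2/3$ is the natural guess for the GRP ensemble, which has no such invariance.

The rigorous results on the NEE phase concern the support of eigenvectors \cite{vSW}, the joint law of a fixed number of them \cite{Benigni}, local laws and eigenstate thermalization \cite{CEH}, and the extremes of a single eigenvector \cite{FSS}. Golden-rule relaxation has been proved on the time scale $\Gamma^{-1}$ \cite{EHRR,EHK}. For undeformed Wigner matrices, fluctuations of matrix functions are known on mesoscopic scales \cite{CES}. At late times, however, $R(t)$ is an oscillating sum of $N^{2D}$ terms of size $N^{-2D}$, and it is needed to precision $o(N^{-D})$. To our knowledge, no lower bound of the correct order that holds at all times was known.

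We consider
\begin{equation}\label{model}
H=A+\sigma V,\qquad \sigma^2=(1+o(1))\lambda^2N^{-\gamma},\qquad 1<\gamma<2,\qquad D=2-\gamma .
\end{equation}
Here $\lambda>0$ is fixed, and $V$ is a GOE matrix with $\E V_{jk}^2=1+\delta_{jk}$. The matrix $A=\mathrm{diag}(a_1,\dots,a_N)$ is independent of $V$. Its entries are independent, with a bounded density $\rho$ that has a finite fourth moment. For Gaussian $\rho$ this is the Gaussian GRP ensemble, up to an overall factor.

Fix $0<f<1$, and let $J$ be the interval between the quantiles $(1\mp f)/2$ of $\rho$. We assume that $\rho$ is positive and $C^1$ in a neighborhood of $J$. Let $\xi_n$ be the $n/N$ quantile, and put
\[
\I=\{n:|n-N/2|\le fN/2\},\qquad T=N\sigma^2,\qquad \Gamma(E)=\pi\rho(E)T,\qquad M(E)=\Gamma(E)^2/\sigma^2 .
\]
The quantity $M(E)\asymp N^D$ measures the number of levels in a mini-band.

Let $E_1<\dots<E_N$ and $\psi_n$ be the eigenvalues and normalized eigenvectors of $H$. A \emph{filter} is a family of measurable complex functions $\chi_n(E_1,\dots,E_N)$ with $|\chi_n|\le1$, and with $\chi_n=0$ for $n\notin\I$. Define
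\begin{equation}\label{R}
R(t)=\frac1N\sum_{j}\E\Big|\sum_n\chi_n e^{-iE_nt}\psi_n(j)^2\Big|^2,
\qquad
R_*=\frac1N\sum_{n\in\I}\frac{\E|\chi_n|^2}{M(\xi_n)} .
\end{equation}
All sites $j$ contribute equally to $R(t)$. We write $R(\infty)$ for its long-time average. The hard cutoff $\chi_n=1_{n\in\I}$ gives the survival probability of Ref.~\cite{source}. Our main result is the following.

\begin{theorem}\label{main}
Under the above assumptions, as $N\to\infty$:
\begin{itemize}
\item[(i)] $\inf_{t\in\mathbb R}R(t)\ge R_*-o(N^{-D})$, uniformly over all filters.
\item[(ii)] $R(\infty)=\frac32R_*+o(N^{-D})$, uniformly over all filters.
\item[(iii)] For the hard cutoff,
\[
\inf_{t}R(t)=(1+o(1))\frac{N^{-D}}{\pi^2\lambda^2}\int_J\frac{dE}{\rho(E)},
\qquad \frac{\inf_tR(t)}{R(\infty)}\longrightarrow\frac23 .
\]
\end{itemize}
\end{theorem}

Suppose that the filter keeps a fixed fraction of the states, in the sense that $\sum_n\E|\chi_n|^2\ge cN$. Then:
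\begin{itemize}
\item The overshoot is never deeper than $(1/3+o(1))R(\infty)$, and the hard cutoff already reaches this depth.
\item A bound $R(t)\le Ce^{-2\Gamma t}$ can hold only for $t\le t_E+O(1/\Gamma)$. No such filter extends the exponential regime further.
\end{itemize}

Part (i) is proved in Secs.~\ref{sec:mini}--\ref{sec:global}. It uses the eigenvector flow \cite{BY}, but no information on microscopic level statistics. Parts (ii) and (iii) are proved in Sec.~\ref{sec:sharp} and also use two published theorems \cite{Benigni,LSY}.

\section{Survival probability inside one mini-band}\label{sec:mini}

In Secs.~\ref{sec:mini}--\ref{sec:all} we measure energies in units of $\Gamma$. The large parameter is $M\to\infty$, and the size of the matrices is arbitrary. We call a sequence of deterministic diagonal matrices $A$ \emph{flat} if there is a bounded real sequence $b$ such that
\begin{equation}\label{flat}
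M^{-1}\Tr(A-z)^{-1}-b\longrightarrow i\qquad\text{for all }\Im z>0 .
\end{equation}
By Vitali's theorem the convergence is locally uniform. In particular, $A-a$ is flat for any bounded real sequence $a$. All statements below concern arbitrary sequences. Their errors are therefore uniform in any parameter that may be chosen depending on $M$.

Let $B(s)$ be a symmetric matrix Brownian motion with $B(1)$ distributed as $V$. Put
\[
H(s)=A+sb+M^{-1/2}B(s),\qquad \ell_s(y)=\frac{s}{y^2+s^2}.
\]
The flow parameter $s\in[0,1]$ is unrelated to the physical time $t$. In these sections, eigenvalues and eigenvectors refer to $H(1)$ unless another $s$ is indicated.

\begin{theorem}\label{local}
Let $A$ be flat and $S=\{j:|a_j|\le1\}$. Let $g_n$ be measurable complex functions of the eigenvalues of $H(1)$, with $|g_n|\le1$. Then
\begin{equation}\label{localbound}
\sum_{j\in S}\E\Big|\sum_ng_n\psi_n(j)^2\Big|^2\ \ge\ \frac2{M^2}\sum_{j\in S}\E\sum_n|g_n|^2\ell_1(E_n-a_j)^2-o(1).
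\end{equation}
In particular, $|S|^{-1}\sum_{j\in S}\E|(e^{-itH(1)})_{jj}|^2\ge(1-o(1))/M$, uniformly in $t$.
\end{theorem}

This theorem needs no randomness in $A$, and $M$ may diverge arbitrarily slowly. We begin with a standard weak law. Write $G=(H(s)-z)^{-1}$ and $\m_s(z)=M^{-1}\Tr G$. From now on, $x$ is a unit eigenvector of $A$ with a bounded deterministic eigenvalue $a$. The vector $x$ may be random if it is independent of $B$. Put $w_n(s)=\langle x,\psi_n(s)\rangle^2$.

\begin{lemma}\label{weak}
Let $A$ be flat, and fix $s\in[0,1]$. Then $\m_s(z)-b\to i$ in $L^2$ for each $\Im z>0$. Moreover, for piecewise continuous $\phi$ the following limits hold in $L^1$:
\begin{align}
\frac1M\sum_n\phi(E_n(s)-a)&\to\frac1\pi\int\phi &&\text{if }|\phi(y)|\le C/(1+y^2),\label{W1}\\
\sum_nw_n(s)\,\phi(E_n(s)-a)&\to\frac1\pi\int\phi\,\ell_s &&\text{if $\phi$ is bounded and $s>0$}.\label{W2}
\end{align}
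\end{lemma}

\begin{proof}
Fix $z$ and let $\zeta=z+s(\E\m_s-b)$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
(A-\zeta)\,\E G=1+s\,\E[(\m_s-\E\m_s)G]+\frac sM\,\E G^2 .
\end{equation}
The Poincar\'e inequality gives
\[
\mathrm{Var}\,\m_s\le\frac{2\,\E\Im\m_s}{M^2(\Im z)^3},\qquad \mathrm{Var}\,\langle x,Gx\rangle\le\frac{2}{M(\Im z)^4}
\]
for each fixed $x$.

Suppose that $|\E\m_s-b-i|\le1$. Then $\zeta$ lies in a fixed compact subset of the upper half-plane. Both $\|(A-\zeta)^{-1}\|_{HS}^2$ and $\E\|G\|_{HS}^2$ are then $O(M)$. Multiply \eqref{ibp} by $(A-\zeta)^{-1}/M$, take the trace and use the Cauchy-Schwarz inequality. This gives
\[
\E\m_s(z)=\m_0(\zeta)+O(1/M)=b+i+o(1),
\]
uniformly in $s$. The supposition holds at $s=0$, so by continuity it holds on $[0,1]$ for large $M$. Hence $\zeta\to z+is$, and \eqref{ibp} yields $\langle x,Gx\rangle-(a-z-is)^{-1}\to0$ in $L^2$.

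The continuity theorem for Stieltjes transforms gives \eqref{W1} and \eqref{W2} in probability. No mass escapes to infinity in \eqref{W1}, because $M^{-1}\sum_n(1+E_n(s)^2)^{-1}=\Im\m_s(i)\to1$. The sums are bounded by $C\Im\m_s(i)$ and by $\sup|\phi|$ respectively, so they converge in $L^1$.
\end{proof}

In particular, $|S|\sim2M/\pi$ and
\begin{equation}\label{l2}
\frac1M\sum_n\ell_s(E_n(s)-a)^2\to\frac1{2s}\quad\text{in }L^1 .
\end{equation}
So the last assertion of Theorem~\ref{local} follows from \eqref{localbound}.

\section{The eigenvector flow and the Lorentzian profile}\label{sec:flow}

Fix $s_*\in[0,1)$ such that $H(s_*)$ has simple spectrum. This holds almost surely if $s_*>0$. We use the following description of Dyson Brownian motion \cite[Sec.~2]{BY}. After $s_*$ the eigenvalues never collide, and the eigenvectors solve
\[
d\psi_n=\frac1{\sqrt M}\sum_{m\ne n}\frac{\psi_m\,d\beta_{nm}}{E_n-E_m}-\frac12\sum_{m\neq n}c_{nm}\psi_n\,ds,
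\qquad c_{nm}=\frac1{M(E_n-E_m)^2},
\]
with all quantities taken at $s$. The $\beta_{nm}=\beta_{mn}$, $n<m$, are independent standard Brownian motions. They are independent of the $\sigma$-algebra $\G$ generated by $H(s_*)$ and the eigenvalue paths on $[s_*,1]$.

Put $c_{nn}=0$ and $(\LL v)_n=\sum_mc_{nm}(v_m-v_n)$. With $u_n=\langle x,\psi_n\rangle$, It\^o's formula gives
\begin{equation}\label{dw}
dw_n=(\LL w)_n\,ds+\frac2{\sqrt M}\sum_{m\ne n}\frac{u_nu_m}{E_n-E_m}\,d\beta_{nm}.
\end{equation}
Thus $p_n(s)=\E[w_n(s)|\G]$ is a probability vector that solves $\dot p=\LL p$. The propagator $P(s',s)$ of this equation is doubly stochastic.

The next lemma shows that the Lorentzian ansatz holds for $p$ without smoothing over neighboring levels. Quantitative homogenization results for this equation are known under stronger hypotheses \cite{BEYY,LSY,Benigni}. We give a direct proof from Lemma~\ref{weak}.

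\begin{lemma}\label{llt}
Let $A$ be flat and fix $s_1\in(s_*,1]$. Then
\[
\E\sum_n\big|p_n(s_1)-M^{-1}\ell_{s_1}(E_n(s_1)-a)\big|\to0 .
\]
\end{lemma}

\begin{proof}
Shift the energies so that $a=0$. By Jensen's inequality, \eqref{W2} also holds with $p$ in place of $w$. Fix $h>0$ and let $\Phi(s)=\sum_n\min(p_n,h/M)\in[0,1]$. For almost every $s$,
\begin{equation}\label{dPhi}
\Phi'(s)=\sum_{n,m:\ p_m\le h/M<p_n}c_{nm}(p_n-p_m)\ge0 .
\end{equation}

Cut $[-L,L)$ into cells of length $\eta$. For a cell $I$, let $n_I$ be the number of levels $E_n(s)\in I$, and put
\[
p_I=\sum_{E_n(s)\in I}p_n,\qquad X_I=\sum_{E_n(s)\in I}(p_n-h/M)_+,\qquad Y_I=\sum_{E_n(s)\in I}(h/M-p_n)_+ .
\]
Let $\Delta_I=\min(X_I,Y_I)\le1$. The contribution of the cell to $\Phi$ is
\[
p_I-X_I=hn_I/M-Y_I=\min(p_I,hn_I/M)-\Delta_I .
\]
Suppose $k$ levels of the cell have $p_n>h/M$. The pairs inside the cell then contribute to \eqref{dPhi} at least
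\[
\frac{(n_I-k)X_I+kY_I}{M\eta^2}\ge\frac{n_I\Delta_I}{M\eta^2}.
\]
We have $\int\Phi'\,ds\le1$, and $n_I/M\to\eta/\pi$ in probability for each $s$. Therefore
\[
\limsup\int_{s_*}^{s_1}\E\sum_I\Delta_I\,ds\le4\eta .
\]
Since $\Phi$ is nondecreasing, Lemma~\ref{weak} gives, for $s_*<s'<s_1$,
\[
(s_1-s')\liminf\E\Phi(s_1)\ge\frac1\pi\int_{s'}^{s_1}ds\int_{-L}^L\min(\ell_s,h)\,dy-4\eta .
\]
Let $\eta\to0$, then $L\to\infty$, then $s'\to s_1$. We obtain
\begin{equation}\label{Philow}
\liminf\E\Phi(s_1)\ge\frac1\pi\int\min(\ell_{s_1},h)\,dy .
\end{equation}

Now write $q_n=Mp_n(s_1)$ and $l_n=\ell_{s_1}(E_n(s_1))$. Then
\[
Z_h:=\frac1M\sum_{l_n>h}(h-q_n)_+\ \le\ \frac1M\sum_{l_n>h}h+\sum_{l_n\le h}p_n(s_1)-\Phi(s_1).
\]
By Lemma~\ref{weak}, the two sums on the right converge together, in $L^1$, to the right side of \eqref{Philow}. So $\E Z_h\to0$ for each $h$. Also $Z_h\le M^{-1}\sum_nl_n$, and $Z_h=0$ for $h>1/s_1$. Dominated convergence gives
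\[
\frac1{2M}\,\E\sum_n(l_n-q_n)_+^2=\int_0^\infty\E Z_h\,dh\to0 .
\]
Use the Cauchy-Schwarz inequality for levels in $[-L,L]$ and \eqref{W1} for the others, and let $L\to\infty$. This gives $M^{-1}\E\sum_n(l_n-q_n)_+\to0$. The lemma follows because $M^{-1}\sum_n q_n=1$ and $M^{-1}\E\sum_n l_n\to1$.
\end{proof}

\section{The eigenvector overlap function}\label{sec:overlap}

We next bound $\E[w_nw_m|\G]$ from below for all pairs of levels, however close they are. The bound is most precise when the initial energy is highly degenerate. So we first show that a degeneracy can be created at negligible cost.

\begin{lemma}\label{cluster}
Let $A$ be flat and fix an integer $d\ge2$. For all but $O(M^{2/3})$ sites $j\in S$ there is a flat $A'$, with the same $b$, that has the following properties. At least $d$ of its entries equal $a_j$, including the $j$th. For every measurable function $0\le X\le1$ of $H(1)$,
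\begin{equation}\label{transfer}
\E X\ge(1-o(1))\,\E'X-o(1/M),\qquad |\E X-\E'X|=o(1),
\end{equation}
where $\E'$ refers to the flow started from $A'$.
\end{lemma}

\begin{proof}
Cut $[-1,1]$ into $O(M^{2/3})$ cells of length at most $M^{-2/3}$. Discard the sites in cells with fewer than $d$ entries. For any other site $j$, move $d-1$ further entries of its cell to $a_j$. This preserves \eqref{flat}.

The diagonal noise has variance $2/M$. So under $\E'$, the logarithm of the likelihood ratio of the new law of $H(1)$ to the old one is Gaussian, with mean $v/2$ and variance
\[
v=M\|A-A'\|_{HS}^2/2\le dM^{-1/3}.
\]
It exceeds $M^{-1/12}$ with probability at most $\exp(-cM^{1/6})$. This gives the first inequality. The second follows by applying the first to $X$ and to $1-X$.
\end{proof}

The flow started from $A'$ is invariant in law under rotations of the $d$ chosen coordinates. Rotations do not change the eigenvalues. So the joint law of the $E_n$ and the $w_n$ is the same for $x=e_j$ as for an independent $x$ that is uniform on the unit sphere of these coordinates. Under $\E'$ we always make the second choice.

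The next lemma adapts the two-particle correlation inequality of Giardin\`a, Redig and Vafayi \cite{GRV} for the inclusion process. Their inequality is an analogue of Liggett's inequality for the exclusion process.

\begin{lemma}\label{corr}
Let $\kappa=d/(d+2)$. For all $n,m$ and all $s\in[s_*,1]$,
\[
\E'[w_n(s)w_m(s)|\G]\ge\kappa\,(1+2\delta_{nm})\,p_n(s)p_m(s).
\]
\end{lemma}

\begin{proof}
Let $Q_{nm}=\E'[w_nw_m|\G]/(1+2\delta_{nm})$. Let $\Pi$ project onto the $d$ coordinates, and put $\Pi_{nm}=\langle\psi_n(s_*),\Pi\psi_m(s_*)\rangle$. Averaging over $x$ gives
\[
p_n(s_*)=\frac{\Pi_{nn}}d,\qquad \E'[w_n(s_*)w_m(s_*)|\G]=\frac{\Pi_{nn}\Pi_{mm}+2\Pi_{nm}^2}{d(d+2)} .
\]
So the inequality holds at $s_*$.

By \eqref{dw}, $d\langle w_n,w_m\rangle=-4c_{nm}w_nw_m\,ds$ for $n\ne m$, and $d\langle w_n,w_n\rangle=4\sum_mc_{nm}w_nw_m\,ds$. It follows that
\[
\dot Q=\mathcal AQ:=\LL Q+Q\LL+\mathcal VQ,\qquad(\mathcal VQ)_{nm}=2c_{nm}(Q_{nn}+Q_{mm}-2Q_{nm}).
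\]
The operator $\mathcal A$ is a Markov generator on pairs $(n,m)$, so its evolution preserves entrywise nonnegativity. The matrix $r=Q-\kappa pp^{\mathsf T}$ satisfies
\[
\dot r_{nm}=(\mathcal Ar)_{nm}+2\kappa\,c_{nm}(p_n-p_m)^2 .
\]
Both the source and the initial value are nonnegative. Hence $r_{nm}\ge0$.
\end{proof}

We record a consequence for use in Sec.~\ref{sec:sharp}. Fix an integer $k\ge0$, and let $0\le\omega_n\le1$ be functions of the eigenvalues. With sums over $n\le N-k$,
\begin{equation}\label{overlaplocal}
\sum_{j\in S}\E\sum_n\omega_n\psi_n(j)^2\psi_{n+k}(j)^2\ge\frac{1+2\delta_{k0}}{M^2}\sum_{j\in S}\E\sum_n\omega_n\ell_1(E_n-a_j)^2-o(1).
\end{equation}
To prove this, take $s_*=1/2$ and a site $j$ allowed by Lemma~\ref{cluster}. The sum over $n$ on the left lies in $[0,1]$, so we may pass to $\E'$. Apply Lemma~\ref{corr}, and bound $Mp_n$ below by $\min(Mp_n,1)$. By Lemma~\ref{llt}, we may replace this minimum by $l_n=\ell_1(E_n-a_j)$ at a cost $o(1/M)$. We may also replace $l_{n+k}$ by $l_n$, since $\sum_n|l_{n+k}-l_n|\le2k$. The variable $M^{-1}\sum_n\omega_nl_n^2$ is uniformly integrable under both laws, by \eqref{l2}. So \eqref{transfer} lets us return to $\E$. Finally, sum over $j$ and let $d\to\infty$. The discarded sites contribute $O(M^{-1/3})$ to the right side.

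\section{$R(t)$ at arbitrary times}\label{sec:all}

We now prove Theorem~\ref{local}. If the survival probability is small, the coefficients $g_n$ must oscillate rapidly on the scale of the mini-band. A short final stretch of the flow then produces the required variance.

Suppose that \eqref{localbound} fails by a fixed amount along a subsequence, and restrict to it. The right side is bounded, by \eqref{l2}. Hence the left side is bounded too.

\paragraph{Step 1: local averages of $g$ vanish.}
Put $\bar g_\eta(y)=M^{-1}\sum_ng_n\ell_\eta(E_n-y)$. We claim that for all fixed $\eta,L>0$,
\begin{equation}\label{null}
\sup_{|y|\le L}|\bar g_\eta(y)|\to0\quad\text{in probability}.
\end{equation}
Take $s_*=1/2$ and $x=e_j$. Since $g$ is $\G$-measurable, Jensen's inequality and Lemma~\ref{llt} give
\[
\E|\bar g_1(a_j)|\le\E\Big|\sum_ng_n\psi_n(j)^2\Big|+o(1),
\]
uniformly in $j\in S$. The left side of \eqref{localbound} is bounded, so $M^{-1}\sum_{j\in S}|\bar g_1(a_j)|\to0$ in $L^1$.

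Put all the matrices on one probability space. Every subsequence has a further subsequence along which this sum tends to zero and $H(1)$ satisfies \eqref{flat}, almost surely. Fix such an outcome. Every vague limit point of $(\pi/M)\sum_ng_n\delta_{E_n}$ has a density $g_\infty$ with $|g_\infty|\le1$. Along the corresponding subsequence, $\bar g_\eta(y)$ converges locally uniformly to the Poisson integral $U(y+i\eta)$ of $g_\infty$. The tails are controlled as in \eqref{W1}.

The $a_j$ equidistribute in $[-1,1]$, so $U(y+i)=0$ for $|y|\le1$. By real analyticity this holds for all real $y$. Since $U$ is bounded and harmonic, it vanishes for $\eta\ge1$, and therefore for all $\eta>0$. This proves \eqref{null}.

\paragraph{Step 2: the variance produced by the flow.}
Fix $d$ and $s_0\in(1/2,1)$. Take a site $j$ allowed by Lemma~\ref{cluster}, and work under $\E'$ with $s_*=1/2$. By \eqref{transfer}, the limit \eqref{null} still holds.

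For $s\in[s_0,1]$ let $g(s)=P(1,s)^{\mathsf T}g$. Then $\dot g=-\LL g$ and $|g_n(s)|\le1$. By \eqref{dw}, $F(s)=\sum_ng_n(s)w_n(s)$ is a bounded martingale given $\G$. Its quadratic variation gives
\begin{equation}\label{qv}
\E'\big[|F(1)|^2\big|\G\big]\ge4\int_{s_0}^1\sum_{n<m}c_{nm}\,|g_n(s)-g_m(s)|^2\,\E'[w_nw_m|\G]\,ds .
\end{equation}

Let $\theta(s)$ solve $\dot\theta=\LL\theta$ with $\theta_n(s_0)=\min(Mp_n(s_0),2)$. Then $0\le\theta_n\le\min(Mp_n,2)$ on $[s_0,1]$, and $\sum_n(Mp_n-\theta_n)$ is constant in $s$. Since $\ell_s\le2$ for $s\ge1/2$, Lemma~\ref{llt} implies
\begin{equation}\label{theta}
\frac1M\,\E'\sum_n\big|\theta_n(s)^2-\ell_s(E_n(s)-a_j)^2\big|\to0\qquad\text{for }s=s_0\text{ and }s=1 .
\end{equation}

We now use an exact identity. With all quantities taken at $s$, summation by parts gives
\begin{align*}
\frac d{ds}\sum_n|g_n|^2\theta_n^2
&=2\sum_{n<m}c_{nm}\Big[\Re\big((g_n-g_m)(g_n^*\theta_n^2-g_m^*\theta_m^2)\big)-(\theta_n-\theta_m)(|g_n|^2\theta_n-|g_m|^2\theta_m)\Big]\\
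&=2\sum_{n<m}c_{nm}\Big[\theta_n\theta_m|g_n-g_m|^2-\Re(g_ng_m^*)(\theta_n-\theta_m)^2\Big].
\end{align*}
Add $\frac d{ds}\sum_n\theta_n^2=-2\sum_{n<m}c_{nm}(\theta_n-\theta_m)^2$ and use $1+\Re(g_ng_m^*)\ge0$. We get
\begin{equation}\label{key}
\frac d{ds}\sum_n(1+|g_n|^2)\theta_n^2\le2\sum_{n<m}c_{nm}\theta_n\theta_m|g_n-g_m|^2 .
\end{equation}

By Lemma~\ref{corr}, $\E'[w_nw_m|\G]\ge\kappa\,\theta_n\theta_m/M^2$. Insert this in \eqref{qv} and integrate \eqref{key}. The singular rates $c_{nm}$ drop out. Using \eqref{theta} and \eqref{l2}, we find
\begin{equation}\label{almost}
\frac M{2\kappa}\,\E'|F(1)|^2\ge\frac1M\,\E'\sum_n|g_n|^2\ell_1(E_n-a_j)^2+\frac12-\frac1{2s_0}-\E'W-o(1),
\end{equation}
where
\[
W=\frac1M\sum_m|g_m(s_0)|^2\,\ell_{s_0}(E_m(s_0)-a_j)^2 .
\]

\paragraph{Step 3: the remainder $W$ vanishes.}
By the definition of $g(s_0)$,
\[
|g_m(s_0)|\le|\bar g_{1-s_0}(E_m(s_0))|+\epsilon_m,\qquad
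\epsilon_m=\sum_n\Big|P_{nm}(1,s_0)-\frac{\ell_{1-s_0}(E_n-E_m(s_0))}M\Big| .
\]
Condition on $H(s_0)$ and restart the flow in its eigenbasis. The column $P_{\cdot\,m}(1,s_0)$ is the vector $p$ of the restarted flow, with $s_*=0$ and $x=\psi_m(s_0)$. By Lemma~\ref{weak}, every subsequence has a further subsequence along which $H(s_0)$ almost surely satisfies \eqref{flat}. So Lemma~\ref{llt} gives
\[
\max_{m:\,|E_m(s_0)|\le L}\E'[\epsilon_m|H(s_0)]\to0\quad\text{in probability}.
\]
Together with \eqref{null}, this shows that the part of $W$ with $|E_m(s_0)|\le L$ tends to zero in probability. It is uniformly integrable by \eqref{l2}. By \eqref{W1}, the mean of the other part is arbitrarily small when $L$ is large. Hence $\E'W\to0$.

\paragraph{Step 4: return to $A$.}
Apply \eqref{transfer} to $X=|\sum_ng_n\psi_n(j)^2|^2\le1$. The first term on the right of \eqref{almost} changes by $o(1)$ when $\E'$ is replaced by $\E$, again by uniform integrability. Thus, uniformly over the allowed sites,
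\[
\E\Big|\sum_ng_n\psi_n(j)^2\Big|^2\ge\frac{2\kappa}{M^2}\,\E\sum_n|g_n|^2\ell_1(E_n-a_j)^2-\frac{1-s_0}{s_0M}-o(1/M).
\]
Sum over $j$. The discarded sites contribute $O(M^{-1/3})$ to the right side of \eqref{localbound}. Taking $d$ large and $s_0$ close to $1$ contradicts our supposition. This proves Theorem~\ref{local}. \qed

\section{From one mini-band to the whole wave packet}\label{sec:global}

We return to the model \eqref{model} and its original units. Choose a compact interval $J'$ that contains $J$ in its interior, such that $\rho$ is positive and $C^1$ near $J'$. Let
\[
m_A(z)=N^{-1}\Tr(A-z)^{-1},\qquad m_\rho(z)=\int\frac{\rho(y)\,dy}{y-z}.
\]
The function $m_\rho$ is H\"older continuous up to $J'$, where its imaginary part is $\pi\rho$.

Fix a small $\varepsilon>0$ with $N^{-1+4\varepsilon}\le T\le N^{-3\varepsilon}$ for large $N$. Call $A$ \emph{good} if $\|A\|\le N$, its empirical distribution function is within $N^{-1/3}$ of that of $\rho$, and
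\begin{equation}\label{good}
|m_A(z)-m_\rho(z)|\le N^{-\varepsilon}\qquad\text{for }\Re z\in J',\quad N^{-1+3\varepsilon}\le\Im z\le10 .
\end{equation}
The matrix $A$ is good with probability $1-O(N^{-3})$. This follows from the fourth moment, the Dvoretzky-Kiefer-Wolfowitz inequality, and Bernstein's inequality on a grid of $z$. Also $\|\sigma V\|\le3\sqrt T$ with probability $1-e^{-cN}$. The exceptional events are negligible because the squared amplitude in \eqref{R} is at most $1$. Outside them, Weyl's inequality gives $\max_{n\in\I}|E_n-\xi_n|\to0$.

Condition on a good $A$, and let $E$ lie in a fixed compact subset of the interior of $J'$. By \eqref{good}, the matrix $(A-E)/\Gamma(E)$ is flat, with
\[
M=M(E),\qquad b=b(E)=\frac{\Re m_\rho(E+i0)}{\pi\rho(E)} .
\]
The corresponding $H(1)$ has the law of $(H-E)/\Gamma(E)+b$. The quantity $\ell_1/M$ in Theorem~\ref{local} becomes
\[
\frac{\sigma^2}{(E_n-a_j+b\Gamma)^2+\Gamma^2}.
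\]
Moreover, \eqref{W1} at $s=0$ gives
\begin{equation}\label{sitesum}
\sum_j\frac{\sigma^4}{|a_j-\zeta|^4}=\frac{1+o(1)}{2M(\xi)}\qquad\text{if }\xi\in J,\quad\Re\zeta=\xi+o(1),\quad\Im\zeta=(1+o(1))\Gamma(\xi).
\end{equation}
The sites with $|a_j-\zeta|>LT$ contribute an arbitrarily small fraction of this sum when $L$ is large.

Cover a neighborhood of $J$ by $O(1/T)$ adjacent intervals $[E-\Gamma(E),E+\Gamma(E)]$. Apply Theorem~\ref{local} in each, with $g_n=\chi_ne^{-iE_nt}$. Add the results and divide by $N$. The errors are uniform in $E$, $A$, $t$ and the filter, and they add up to $o(1/(NT))=o(N^{-D})$.

For a given $n\in\I$, keep on the right side only the intervals within distance $LT$ of $E_n$. On these intervals, $b$ and $\Gamma/T$ differ by $o(1)$ from their values at $\xi_n$. Using \eqref{sitesum} and letting $L\to\infty$, we get
\[
R(t)\ge\frac2N\sum_{n\in\I}\frac{\E|\chi_n|^2}{2M(\xi_n)}-o(N^{-D}).
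\]
This proves Theorem~\ref{main}(i).

The same summation applies to \eqref{overlaplocal}. In terms of the overlaps $K_{nm}=\sum_j\psi_n(j)^2\psi_m(j)^2$, it gives
\begin{equation}\label{overlap}
\frac1N\sum_{n\in\I}\E[\omega_nK_{n,n+k}]\ge\frac{1+2\delta_{k0}}N\sum_{n\in\I}\frac{\E\,\omega_n}{2M(\xi_n)}-o(N^{-D})
\end{equation}
for fixed $k\ge0$, uniformly over functions $0\le\omega_n\le1$ of the eigenvalues.

\section{The saturation value and the depth of the overshoot}\label{sec:sharp}

We use two results from the literature. Let $A$ be deterministic, with $\|A\|\le N^C$ and
\[
c\le\Im m_A(z)\le C\qquad\text{for }|\Re z-E_0|\le N^{-\varepsilon},\quad N^{-1+3\varepsilon}\le\Im z\le10 .
\]
Let $N^{-1+4\varepsilon}\le T\le N^{-3\varepsilon}$. Let $\rho_T$ be the density whose Stieltjes transform solves $m_T(z)=m_A(z+Tm_T(z))$, and let $\xi_{n,T}$ be its $n/N$ quantile.
\begin{itemize}
\item[(a)] (Benigni \cite[Theorem 1.3]{Benigni}.) Take a fixed number of distinct indices $n$ with $|\xi_{n,T}-E_0|\le N^{-\varepsilon}/2$. The variables $|\psi_n(j)|\,|a_j-\zeta_n|/\sigma$ converge in moments to the moduli of independent standard Gaussians, uniformly in the indices and in $j$. Here $\zeta_n$ is deterministic. We need only that $\Re\zeta_n=\xi_{n,T}+o(1)$ and $\Im\zeta_n=(1+o(1))\pi T\rho_T(\xi_{n,T})$.\footnote{Ref.~\cite{Benigni} normalizes the diagonal of $V$ to variance $1$. To apply it, we move the surplus diagonal noise into the independent $a_j$. For small $\varepsilon$, the resulting diagonal matrix is again good with probability $1-O(N^{-3})$.}
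\item[(b)] (Landon, Sosoe and Yau \cite[Theorem 2.2]{LSY}.) The eigenvalue correlation functions of each fixed order at $E_0$, rescaled by $N\rho_T(E_0)$, converge to the bulk GOE correlation functions against smooth compactly supported test functions.
\end{itemize}

For good $A$ the hypotheses hold uniformly for $E_0$ near $J$. There we also have $\rho_T=\rho+o(1)$. To see this, decrease $\Im z$ from $1$ to $0$. As long as $|m_T(z)-m_\rho(z)|$ is below a small constant, the point $z+Tm_T(z)$ lies in the domain of \eqref{good}. Then $m_T(z)=m_\rho(z)+o(1)$, so by continuity the bound persists. Also $\xi_{n,T}=\xi_n+o(1)$, since free convolution with the semicircle law moves quantiles by at most $2\sqrt T$.

\paragraph{The saturation value.}
Combine (a) with \eqref{sitesum}. The Cauchy-Schwarz and Minkowski inequalities give, uniformly in $n\in\I$,
\begin{equation}\label{upper}
\E K_{n,n+k}\le\frac{1+2\delta_{k0}+o(1)}{2M(\xi_n)},\qquad\E K_{nn}^2=O(N^{-2D}).
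\end{equation}
Sum the first bound over $n$, and subtract \eqref{overlap} with weights $1-\omega_n$. This gives the reverse of \eqref{overlap}. By linearity,
\begin{equation}\label{equal}
\frac1N\sum_{n\in\I}\E[\omega_nK_{n,n+k}]=\frac{1+2\delta_{k0}}N\sum_{n\in\I}\frac{\E\,\omega_n}{2M(\xi_n)}+o(N^{-D})
\end{equation}
for all uniformly bounded functions $\omega_n$ of the eigenvalues. The spectrum is almost surely simple, so $R(\infty)=N^{-1}\sum_n\E[|\chi_n|^2K_{nn}]$. Taking $k=0$ and $\omega_n=|\chi_n|^2$ proves Theorem~\ref{main}(ii).

\paragraph{The depth of the overshoot.}
Take the hard cutoff. Let $\varphi$ be an even probability density whose transform $\hat\varphi(y)=\int\varphi(u)e^{-iuy}du$ is smooth and supported in $[-L,L]$. Then
\begin{equation}\label{avg}
\int R(Nu)\varphi(u)\,du=\frac1N\,\E\sum_{n,m\in\I}K_{nm}\,\hat\varphi\big(N(E_n-E_m)\big).
\end{equation}
We discard the exceptional events of Sec.~\ref{sec:global}. Let $\mathcal N_n$ be the number of levels within distance $L/N$ of $E_n$. By (b) for orders up to five, $N^{-1}\sum_{n\in\I}\E\,\mathcal N_n^4=O(1)$.

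If a pair with $|n-m|>k_0$ contributes to \eqref{avg}, then $\mathcal N_n,\mathcal N_m>k_0$. Since $K_{nm}\le(K_{nn}+K_{mm})/2$, all such pairs contribute at most
\[
\frac1{k_0N}\sum_{n\in\I}\E[K_{nn}\mathcal N_n^2]=O(N^{-D}/k_0),
\]
by \eqref{upper}. The same bound holds if $K_{nm}$ is replaced by $1/(2M(\xi_n))$. For the remaining pairs we use \eqref{equal}. Letting $k_0\to\infty$, we find that \eqref{avg} equals
\[
\frac1N\sum_{n\in\I}\frac1{2M(\xi_n)}\Big[3+\E\sum_{m\ne n}\hat\varphi\big(N(E_n-E_m)\big)\Big]+o(N^{-D}).
\]

We may replace the weight $1_{n\in\I}/M(\xi_n)$ by $1_J(E_n)/M(E_n)$ inside the expectation. This is because the estimate $E_n-\xi_n\to0$ and the moment bound on $\mathcal N_n$ both hold on a neighborhood of $J$. Now apply (b) to the pair correlation. Its limit is $1-Y(r)$, where $Y$ is the GOE cluster function. The GOE form factor
\[
\mathcal R(\tau)=1-\int Y(r)e^{-2\pi ir\tau}dr
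\]
is bounded and continuous, and $\mathcal R(0)=0$ \cite{Mehta}. We obtain
\begin{equation}\label{ramp}
\int R(Nu)\varphi(u)\,du=\int_J\frac{\rho(E)\,dE}{2M(E)}\Big[2+2\pi\rho(E)\varphi(0)+\int\varphi(u)\,\mathcal R\Big(\frac u{2\pi\rho(E)}\Big)du\Big]+o(N^{-D}).
\end{equation}
This is a time-smoothed version of the relation between $R(t)$ and the spectral form factor proposed in Ref.~\cite{source}.

Choose $\varphi(u)$ proportional to $u^2|\hat\phi(u)|^2$, where $\phi\ne0$ is real, smooth and compactly supported. Then $\varphi(0)=0$. Replace $\varphi(u)$ by $\eta^{-1}\varphi(u/\eta)$. As $\eta\to0$, the bracket in \eqref{ramp} tends to $2$ uniformly on $J$. The infimum of $R$ is at most any of its averages, so
\[
\inf_tR(t)\le\int_J\frac{\rho(E)\,dE}{M(E)}+o(N^{-D})=R_*+o(N^{-D}).
\]
Together with parts (i) and (ii), this proves Theorem~\ref{main}(iii). \qed

\section{Conclusions and Discussion}

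Throughout the NEE phase of the model \eqref{model}, the averaged survival probability of a bulk wave packet stays above two thirds of its saturation value, up to a vanishing relative error. A spectral filter that keeps a fixed fraction of the states can change the tails and oscillations discussed in Ref.~\cite{source}, but it cannot lower this floor. Since the filter may depend on the whole spectrum, the bound even allows the dynamical phases $E_nt$ to be replaced by arbitrary functions of the eigenvalues.

The proof shows where the floor comes from. It is the variance \eqref{qv} of the eigenvector weights at fixed eigenvalues. Level correlations govern the rise from the floor to the plateau, Eq.~\eqref{ramp}, but they play no role in the floor itself. This is why Theorem~\ref{local} needs only a flat density of states across one mini-band.

Our results concern ensemble averages and Gaussian hopping. They do not locate the minimum of $R(t)$, and they do not cover the critical point $\gamma=2$, where $M$ stays finite. It would be interesting to know whether $R(t)\ge\frac23R(\infty)$ holds there for every $\lambda$, and whether the site average in a single sample obeys a bound of order $N^{-D}$ at all times simultaneously.

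\end{document}
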